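# A SHORT PROOF OF THE DECOMPOSITION THEOREM FOR SUBMODULAR FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Cunningham proved that a normalized, non-separable submodular function on a finite set has a unique minimal decomposition into prime, brittle and semi-brittle functions, up to the names of markers. He also determined all functions of the last two kinds. We give a short proof of both results from the definitions. Uniqueness is obtained by interchanging two decomposition steps. One computation of marginal values around a cycle yields both the alternative "brittle or semi-brittle" and the explicit form of these functions, including the exceptional four-element case.

## 1. Introduction

Throughout, $f$ is a real function on the subsets of a finite set $E$, called its *domain*, and $n=|E|$. We suppose that $f(\emptyset)=0$ and that

$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad(A,B\subseteq E),$$

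so that $f$ is *normalized* and *submodular*. The simplest such functions are the *normalized modular* ones, $m(A)=\sum_{j\in A}m_j$. We write $\bar A$ for $E\setminus A$, $A+i$ for $A\cup\{i\}$, and $i$ for $\{i\}$ in the argument of a function.

Four further functions will be needed, all with $n\ge4$. A *cyclic ordering* of $E$ labels its elements by the integers modulo $n$. The elements $i$ and $i+1$ are *adjacent*, or *neighbours*, and an *interval* is a non-empty proper subset consisting of consecutive elements. For $\emptyset\ne A\ne E$, let $k(A)$ be the number of maximal intervals in $A$. Note that $k(\bar A)=k(A)$.

**Example 1.** *(Matroid functions.)* Put $f_1(A)=\min(|A|,1)$ and $f_2(A)=\min(|A|,n-1)$.

**Example 2.** *(The polygon.)* Regard $E$, in its cyclic ordering, as the edge set of a polygon, and let $f_3(A)$ count the vertices met by $A$. Thus $f_3(E)=n$, and $f_3(A)=|A|+k(A)$ for $\emptyset\ne A\ne E$.

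**Example 3.** *(The exceptional function.)* For $n=4$, put $f_4(\emptyset)=0$, $f_4(E)=4$, and $f_4(A)=|A|+1+\chi(A)$ otherwise. Here $\chi(A)=1$ if $A=\{0,2\}$, and $\chi(A)=0$ for all other $A$.

Our purpose is to reprove the two main results of Cunningham [4], his Theorems 8 and 9. Section 2 states them, Section 3 describes the relation to earlier work, and Section 4 contains the proofs. Section 5 gives a shortcut for readers who want only the uniqueness theorem. No outside result is used.

The *connectivity function* of $f$ is

$$c(A)=c_f(A)=f(A)+f(\bar A)-f(E).$$

It satisfies $c(A)=c(\bar A)$, and adding the submodular inequalities for $A,B$ and for $\bar A,\bar B$ shows that it is submodular. It is identically zero if $f$ is normalized modular.

Let $\bar c=\bar c_f$ be the minimum of $c$ over non-empty proper subsets, with $\bar c=\infty$ if $n\le1$. The function $f$ is *non-separable* if $\bar c>0$. A non-empty proper subset $A$ is *tight* if $c(A)=\bar c$. Complements of tight sets are tight.

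**Proposition 4.** *If $A$ and $B$ are tight, $A\cap B\neq\emptyset$ and $A\cup B\ne E$, then $A\cap B$ and $A\cup B$ are tight.*

**Proof.** The numbers $c(A\cap B)$ and $c(A\cup B)$ are each at least $\bar c$, and their sum is at most $c(A)+c(B)=2\bar c$. ∎

Two sets $A,B$ *cross* if $A\cap B$, $A\cap\bar B$, $\bar A\cap B$ and $\bar A\cap\bar B$ are all non-empty. By Proposition 4, when two tight sets cross, these four sets are tight.

## 2. Unique decomposition theorems

From now on $f$ is non-separable. A *split* of $f$ is a partition $\{E_1,E_2\}$ of $E$ into two tight sets, each with at least two elements. Given a split and a new element $e$, the *marker*, define $g_1$ on the domain $E_1+e$ by

$$g_1(A)=f(A),\qquad g_1(A+e)=f(A\cup E_2)+f(E_1)-f(E)\qquad(A\subseteq E_1).$$

Define $g_2$ on $E_2+e$ symmetrically. The pair $\{g_1,g_2\}$ is a *simple decomposition* of $f$ *along* $\{E_1,E_2\}$.

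Another description is easier to iterate. If $\pi$ maps $E$ onto a set $E'$, call a function $g$ with domain $E'$ a *quotient of $f$ by $\pi$* when $X\mapsto g(X)-f(\pi^{-1}X)$ is normalized modular. A quotient is determined by $f$, $\pi$ and its own values on singletons. A quotient of a quotient is a quotient by the composite map.

**Proposition 5.** *Let $\pi:E\to E_1+e$ shrink $E_2$ to $e$ and fix $E_1$. Then $g_1$ is the quotient of $f$ by $\pi$ with $g_1(x)=f(x)$ for $x\in E_1$ and $g_1(e)=\bar c_f$. It is normalized and submodular, and $\bar c_{g_1}=\bar c_f$. A set $X$ is tight for $g_1$ if and only if $\pi^{-1}X$ is tight for $f$.*

**Proof.** The difference $g_1(X)-f(\pi^{-1}X)$ is $f(E_1)-f(E)$ if $e\in X$, and $0$ otherwise. Hence $g_1$ is a quotient, and $g_1(e)=c_f(E_1)=\bar c_f$. Preimages respect unions, intersections and complements, so $g_1$ is submodular and $c_{g_1}(X)=c_f(\pi^{-1}X)$. Thus $\bar c_{g_1}\ge\bar c_f$, and $X=\{e\}$ gives equality. ∎

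A *decomposition* of $f$ is a set of functions obtained from $\{f\}$ by zero or more *steps*. A step replaces one member by the two members of a simple decomposition of it, using a marker that lies in none of the current domains. A decomposition *refines* another if it is obtained from it by zero or more steps, and does so *strictly* if there is at least one step. Decompositions are *equivalent* if they differ only in the names of their markers.

Steps applied to different members do not interact. Hence the refinements of a simple decomposition $\{g,h\}$ are exactly the unions $D_g\cup D_h$ of a decomposition of $g$ and a decomposition of $h$, all markers being new and distinct.

The function $f$ is

- *prime* if it has no split;
- *brittle* if $n\ge4$ and $\{A,\bar A\}$ is a split whenever $2\le|A|\le n-2$;
- *semi-brittle* if $n\geq4$ and, for some cyclic ordering, the splits are exactly the partitions $\{A,\bar A\}$ in which $A$ is an interval and $2\le|A|\le n-2$.

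Call a function *basic* if it is of one of these three kinds, and call a decomposition *basic* if all its members are. A basic decomposition is *minimal* if it strictly refines no basic decomposition.

**Theorem 6** ([4], Theorem 8). *A normalized, non-separable submodular function has a minimal basic decomposition, which is unique up to equivalence.*

**Theorem 7** ([4], Theorems 9(a) and 9(b)). *Let $f$ be normalized, non-separable and submodular, with $n\ge4$. Then $f$ is brittle or semi-brittle if and only if, for some cyclic ordering of $E$,*

$$f=\alpha_1f_1+\alpha_2f_2+\alpha_3f_3+\alpha_4f_4+m,\tag{1}$$

*where $m$ is normalized modular, the $\alpha_i$ are non-negative and not all zero, and the fourth term is absent ($\alpha_4=0$) if $n\ge5$. The coefficients and the terms of (1) are determined by $f$. If $f$ is integer-valued, so are the $\alpha_i$ and $m$. The function is semi-brittle exactly when $\alpha_3+\alpha_4>0$.*

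The two theorems are linked by a third. A split $\{A,\bar A\}$ is *good* if no tight set crosses $A$. A tight set crossing $A$ is necessarily a side of a split.

**Theorem 8.** *A normalized, non-separable submodular function is basic if and only if it has no good split.*

## 3. Relation to earlier work

In [4], Theorem 6 is obtained by verifying the axioms of a "decomposition frame" and then quoting the general theory of Cunningham and Edmonds [5]. Theorem 7 is proved afterwards by a separate argument, with additional work for $n=4$, an exception noticed by É. Tardos. Good splits, the abstract form of Theorem 8, and the plan of decomposing along good splits all come from [5]. Fujishige [9] treated symmetric functions. For algorithms that compute the decomposition, see Chekuri and Xu [3] and Xu [11].

Related structure theorems represent families of cuts by trees or cacti [2], [6], [7], [8]. Enlarging a cyclic partition by means of a crossing cut, as we do in Lemma 10, is a familiar idea in this literature. We borrow the word *flower* from Oxley, Semple and Whittle [10], where identities such as (4) and (5) below are used for matroids. The closest relative of Lemma 11 is the work of Aikin and Oxley [1], who classify flowers by the local connectivities between petals. The interchange in Lemma 9 follows the pattern of the usual proof of the Jordan–Hölder theorem.

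The present proof saves work in three places.

1. It needs no decomposition tree, and no correspondence between decompositions and families of non-crossing splits. One interchange inside an induction is enough.
2. Quotients make that interchange a matter of symmetry. This replaces the calculation of axiom F4 in [4].
3. Lemma 11 serves for both Theorem 7 and Theorem 8, and for every $n\ge4$. It replaces the reduction to polymatroid functions and Lemmas 19–23 of [4], and makes a separate proof of the alternative "brittle or semi-brittle" unnecessary.

## 4. Proofs

We first deduce Theorem 6 from Theorem 8. We then prove Theorems 7 and 8 together, without reference to decompositions.

**Lemma 9.** *If $\{A,\bar A\}$ is a good split of $f$, then every basic decomposition $D$ of $f$ refines a simple decomposition along $\{A,\bar A\}$.*

**Proof.** We use induction on $n$. By Theorem 8, $f$ is not basic. So $D$ refines a simple decomposition $\{g,h\}$ along some split $\{B,\bar B\}$, with marker $b$, and we may suppose that the two splits differ. As $A$ and $B$ do not cross, we can name the sides so that $E$ is the disjoint union of $A$, $B$ and a non-empty set $C$. Let $g$ be the member with domain $(A\cup C)+b$, which is smaller than $E$, and write $D=D_g\cup D_h$.

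By Proposition 5, $\{A,C+b\}$ is a split of $g$. It is good, since the preimage of a tight set of $g$ crossing $A$ would be a tight set of $f$ crossing $A$. By induction, $D_g$ refines a simple decomposition $\{g',g''\}$ along this split, with marker $a$, say. Hence $D$ refines $\{g',g'',h\}$.

These three functions have domains $A+a$, $C+a+b$ and $B+b$. By Proposition 5 they are quotients of $f$ by the maps that, respectively,

- shrink $\bar A$ to $a$;
- shrink $A$ to $a$ and $B$ to $b$;
- shrink $\bar B$ to $b$.

Each takes the value $\bar c_f$ at its markers and $f(x)$ at its other elements $x$. This description determines the three functions, and it is symmetric in $(A,a)$ and $(B,b)$. So the same functions result from decomposing first along $\{A,\bar A\}$ with marker $a$, and then along $\{B,C+a\}$ with marker $b$. ∎

**Proof of Theorem 6.** We show by induction on $n$ that $f$ has a basic decomposition $D^*$ such that every basic decomposition refines one equivalent to $D^*$.

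If $f$ has no good split, then $D^*=\{f\}$ will do, by Theorem 8. Otherwise let $\{g,h\}$ be a simple decomposition along a good split. Put $D^*=D_g^*\cup D_h^*$, where $D_g^*$ and $D_h^*$ are supplied by induction and have new and distinct markers. By Lemma 9, any basic decomposition of $f$ has the form $D_g\cup D_h$ after its markers are renamed. Up to equivalence, $D_g$ refines $D_g^*$ and $D_h$ refines $D_h^*$. This completes the induction.

Each step increases the number of members by one. Thus no basic decomposition has fewer members than $D^*$, and $D^*$ is minimal. Any minimal basic decomposition refines an equivalent of $D^*$ and cannot do so strictly, so it is equivalent to $D^*$. ∎

Prime functions have no splits at all. Hence Theorem 8 and the first assertion of Theorem 7 follow once we show that these conditions are equivalent for $n\ge4$:

- **(i)** $f$ is brittle or semi-brittle;
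- **(ii)** $f$ has a split, but no good split;
- **(iii)** in some cyclic ordering, all singletons and all adjacent pairs are tight;
- **(iv)** $f$ has the form (1).

Two of the implications are immediate. Assume (i). In a suitable cyclic ordering, every adjacent pair is a side of a split. Given any split $\{A,\bar A\}$, some adjacent pair has one element on each side, and this pair crosses $A$. So (ii) holds.

Next assume (iv). On non-empty proper subsets, the connectivity functions of $f_1,f_2,f_3,f_4$ are $1$, $1$, $2k(A)$ and $k(A)+1$. Any function of the form (1) therefore has

$$c(A)=(\alpha_1+\alpha_2+2\alpha_3+2\alpha_4)+(2\alpha_3+\alpha_4)(k(A)-1).\tag{2}$$

If $\alpha_3+\alpha_4=0$, all non-empty proper subsets are tight, and $f$ is brittle. Otherwise the tight sets are exactly the intervals, and $f$ is semi-brittle. This proves (i), and also the last assertion of Theorem 7.

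**Lemma 10.** *Condition (ii) implies condition (iii).*

**Proof.** A *flower* is a partition $(P_1,\dots,P_t)$ of $E$, with $t\ge3$, such that every $P_i$ and every $P_i\cup P_{i+1}$ is tight, subscripts being taken modulo $t$. By (ii) there are crossing tight sets $A,B$, and then $(A\cap B,\ A\setminus B,\ \bar A)$ is a flower. Choose a flower with $t$ as large as possible. It suffices to show that its parts are singletons.

Suppose $|P_1|\ge2$. Then $\{P_1,\bar P_1\}$ is a split, so some tight set $X$ crosses $P_1$. The sets $P'=P_1\setminus X$ and $P''=P_1\cap X$ are tight. Put $R=P_3\cup\dots\cup P_t$. Both $X$ and $\bar X$ meet $P_2\cup R$, and neither $P_2$ nor $R$ is empty. After exchanging $X$ and $\bar X$ if necessary, we may therefore assume that $X$ meets $P_2$ and $\bar X$ meets $R$.

Apply Proposition 4 three times.

1. The sets $X$ and $P_1\cup P_2$ meet, and both miss $\bar X\cap R$. So $Y=X\cap(P_1\cup P_2)$ is tight.
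2. The sets $Y$ and $P_2$ meet, and both miss $R$. So $Z=Y\cup P_2=P''\cup P_2$ is tight.
3. The sets $\bar Z$ and $P_t\cup P_1$ meet, and both miss $P_2$. So their intersection $P_t\cup P'$ is tight.

Hence $(P',P'',P_2,\dots,P_t)$ is a flower with $t+1$ parts, a contradiction. ∎

It remains to pass from (iii) to (iv). For $i\notin S$, put

$$d_i(S)=f(i)+f(S)-f(S+i).$$

Then $d_i(j)=d_j(i)$, and submodularity gives

$$0\le d_i(S)\le d_i(T)\le c(i)\qquad\text{if }S\subseteq T\subseteq E\setminus\{i\}.\tag{3}$$

Expanding the definitions gives two identities:

$$d_i(S)-d_i(T)=c(S)-c(T)\qquad\text{if }S,T\text{ partition }E\setminus\{i\},\tag{4}$$

$$d_i(S+j)-d_i(S)=d_j(S+i)-d_j(S)\qquad\text{if }i,j\notin S,\ i\ne j.\tag{5}$$

**Lemma 11.** *Assume (iii). There are numbers $p$ and $q_i$ $(i\in E)$ such that, for non-empty $S\subseteq E\setminus\{i\}$,*

$$d_i(S)=\begin{cases}p&\text{if }S\text{ contains exactly one neighbour of }i,\\ q_i&\text{if }S\text{ contains no neighbour of }i.\end{cases}$$

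**Proof.** Let $j,j'$ be the neighbours of $i$. Since $\{j\}$ and $E\setminus\{i,j\}$ are tight, (3) and (4) give

$$d_i(j')\le d_i(E\setminus\{i,j\})=d_i(j).$$

Exchanging $j$ and $j'$ shows that equality holds. Thus $d_{i-1}(i)=d_i(i-1)=d_i(i+1)$, so this common value $p$ does not depend on $i$. A set $S$ containing $j'$ but not $j$ lies between $\{j'\}$ and $E\setminus\{i,j\}$, so $d_i(S)=p$ by (3).

Now let $R$ be the interval $E\setminus\{i-1,i,i+1\}$, and put $q_i=d_i(R)$. Suppose that $S$ and $S+j$ are intervals contained in $R$, with $j\notin S$. Then $j$ has exactly one neighbour in $S$, and exactly one in $S+i$. The right side of (5) is therefore $p-p$, and $d_i(S+j)=d_i(S)$. Any singleton in $R$ can be enlarged to $R$ by such additions, so $d_i(j)=q_i$ for all $j\in R$. By (3), $d_i(S)=q_i$ for every non-empty $S\subseteq R$. ∎

**Lemma 12.** *Condition (iii) implies condition (iv). If $f$ is integer-valued, the $\alpha_i$ and $m$ can be chosen integer-valued.*

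**Proof.** For distinct non-adjacent $i,j$ we have $q_i=d_i(j)=d_j(i)=q_j$. If $n\ge5$, this gives $q_{i+2}=q_i=q_{i+3}$ for every $i$, so all the $q_i$ are equal. If $n=4$, it gives $q_0=q_2$ and $q_1=q_3$, and we rotate the labels so that $q_0\le q_1$. In either case define

$$\alpha_1=q_0,\quad \alpha_2=\bar c-2p+q_0,\quad \alpha_3=p-q_1,\quad \alpha_4=q_1-q_0,\quad m_i=f(i)-\bar c.$$

These are integers if $f$ is integer-valued. Clearly $\alpha_1,\alpha_4\ge0$. By (3) and (5),

$$q_1=d_1(3)\le d_1(\{2,3\})=p,$$

$$\bar c\ge d_1(\{0,2\})=d_1(0)+d_2(\{0,1\})-d_2(0)=2p-q_0,$$

so $\alpha_3,\alpha_2\ge0$ as well. Also $\alpha_1+\alpha_2+2\alpha_3+2\alpha_4=\bar c>0$.

Let $\emptyset\ne A\ne E$ and $k=k(A)$. Build $A$ one element at a time, taking its maximal intervals in turn and running through each from one end to the other. The first element $i$ contributes $f(i)$ to the value of $f$. By Lemma 11, an element $i$ that begins a later interval contributes $f(i)-q_i$, and any other element $i$ contributes $f(i)-p$. When $n=4$, the only sets with $k>1$ are $\{0,2\}$ and $\{1,3\}$. Consequently, omitting the terms with factor $\alpha_4$ if $n\ge5$,

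$$\begin{aligned}
f(A)&=\sum_{i\in A}f(i)-p(|A|-k)-q_1(k-1)+\alpha_4\chi(A)\\
&=m(A)+q_1+(\bar c-p)|A|+(p-q_1)k+\alpha_4\chi(A)\\
&=m(A)+\alpha_1+\alpha_2|A|+\alpha_3(|A|+k)+\alpha_4\bigl(|A|+1+\chi(A)\bigr).
\end{aligned}$$

Thus the two sides of (1) agree on all proper subsets. By (iii) and (2), both sides have connectivity $\bar c$ at $\{0\}$, so they agree on $E$ too. ∎

Only the uniqueness of (1) is left. In any such expression, the number $d_i(j)$ attached to a pair $\{i,j\}$ is

- $\alpha_1+\alpha_3+\alpha_4$ if the pair is adjacent;
- $\alpha_1+\alpha_4$ if $n=4$ and the pair is $\{1,3\}$;
- $\alpha_1$ otherwise.

List these $\binom n2$ numbers in non-decreasing order. The first, second and last entries are $\alpha_1$, $\alpha_1+\alpha_4$ and $\alpha_1+\alpha_3+\alpha_4$. So $f$ determines $\alpha_1,\alpha_3,\alpha_4$, and by (2) the value $\bar c$ then determines $\alpha_2$.

If $\alpha_3>0$, the pairs of greatest value are the adjacent ones, and they determine $f_3$. If $\alpha_4>0$, the only pair of least value is $\{0,2\}$, and it determines $f_4$. Subtraction now determines $m$. This proves Theorems 7 and 8, and hence Theorem 6. ∎

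## 5. Uniqueness by uncrossing alone

Theorem 6 uses Lemmas 11 and 12 only to pass from (iii) to (i). If Theorem 7 is not wanted, this implication can be obtained directly from Proposition 4. It is a case of the known alternative that a flower is an "anemone" or a "daisy" [1], and we include the argument.

Assume (iii). By repeated unions, every interval is tight. If no other set is tight, $f$ is semi-brittle. Otherwise let $X$ be tight with $k(X)\ge2$, and let $a,b\in X$ be the elements on either side of a maximal interval $I$ of $\bar X$. Since $\bar X$ has another maximal interval, $a$ and $b$ are distinct and non-adjacent, and $\{a,b\}=X\cap(I+a+b)$ is tight. So the graph $H$ on $E$ whose edges are the tight pairs is connected and has a vertex of degree at least three.

Suppose a vertex $v$ is joined in $H$ to distinct vertices $x,y,z$. Then $\{v,x,y\}$ is tight, and so is its intersection $\{x,y\}$ with $E\setminus\{v,z\}$. Thus the vertices joined to $v$ are joined to one another, and each again has degree at least three. As $H$ is connected, it is complete. Repeated unions of pairs now show that every non-empty proper subset is tight, so $f$ is brittle. ∎
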